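\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\title{A short existence proof for the Risk-Sharing problem\\ under limited liability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Martin's existence theorems for the single-period Risk-Sharing Principal-Agent problem with quadratic effort cost and constant wage bounds. Any wage $W$ is replaced by the median of $W$, $t$ and $t+B$, where $B$ is the output noise and the constant $t$ is chosen to preserve the mean. This respects the bounds, harms neither party and controls the variance of the wage. An optimal contract is thereby obtained for all concave, strictly increasing utilities on $\R$ and all square-integrable noise, with a wage floor and with or without a cap. For differentiable utilities, the limited liability Borch rule is also recovered, provided that the cap exceeds the reservation wage and that paying this wage for no effort gives the Principal finite expected utility.
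\end{abstract}

\section{Introduction}

In the Risk-Sharing problem a Principal chooses both the action and the wage of an Agent, who only requires a given level of expected utility. The classical optimality condition is Borch's rule \cite{Borch}: the marginal utilities of the two parties are proportional. Wages obeying this rule may be very large or very negative, so it is natural to confine them to an interval. Bounds of this kind have a long history under Moral Hazard, from Holmstr\"om \cite{Holm} to Jewitt, Kadan and Swinkels \cite{JKS}.

Martin \cite{Martin} studies such bounds in the single-period Risk-Sharing problem with square-integrable wages. Her main existence result \cite[Theorem 3.3]{Martin} assumes that the Principal's expected utility is upper semicontinuous. It gives a maximizer when the wage has both a floor and a cap. With a floor alone, it also requires bounded noise and a nonnegative third derivative for the Principal's utility, from which coercivity in $L^2$ is derived by a Taylor expansion. A second result \cite[Theorem 3.4]{Martin} admits unbounded noise when both utilities are exponential (CARA). There the objective is perturbed, the perturbed optima are estimated through their Karush--Kuhn--Tucker conditions, and the perturbation is removed. In both cases the difficulty is to bound the wage in $L^2$. For CARA utilities and no wage bounds, Martin and R\'eveillac \cite{MR} avoid it by means of the reverse H\"older inequality.

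The literature on risk allocation offers another route. By the comonotone improvement theorem of Landsberger and Meilijson \cite{LM}, extended to integrable risks by Ludkovski and R\"uschendorf \cite{LR}, every division of a risk is dominated in convex order by one whose shares are nondecreasing $1$-Lipschitz functions of the total. This underlies the existence theorems of Jouini, Schachermayer and Touzi \cite{JST} and of Filipovi\'c and Svindland \cite{FS}. Closest to the present work, Blier-Wong and Lauzier \cite[Theorems 2 and 3]{BL} show, on atomless spaces, that the improvement respects constant floors and caps. Their result supplies the missing $L^2$ bound, but moves the work into the improvement theorem. That theorem is proved by a rearrangement algorithm and a passage to the limit (see \cite{DDGR}), or by convex duality \cite{CDG}.

The purpose of this note is to obtain the bound from one explicit formula,
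\[
V=\med(W,\;t,\;t+B),
\]
where $\med$ denotes the middle one of three numbers. A median lies between any two of its arguments, and each of the three pairs has a role. The pair $(W,t)$ protects the Agent and the wage bounds, the pair $(W,t+B)$ protects the Principal, and the pair $(t,t+B)$ bounds the variance. The constant $t$ comes from the intermediate value theorem. This is Lemma \ref{lem:med}, and existence (Theorem \ref{theo:ex}) follows by a standard limiting argument. Both existence theorems of \cite{Martin} are covered at once, for any concave, strictly increasing utilities on $\R$ and any $B\in L^2$. The proof uses no coercivity, perturbation, multiplier or rearrangement.

Two of the underlying ideas are borrowed. Comparing a risk with a truncation of equal mean is a classical device in reinsurance, and inequality \eqref{eq:cut} below is an elementary case of the crossing criterion used by Ohlin \cite{Ohlin}. Improving contracts so that they fall into a compact set is the strategy of \cite{JST,FS} and, under adverse selection, of Carlier and Zhang \cite{CZ}. The contribution here is the single truncation that serves both parties, for which I know of no earlier reference.

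Section \ref{sec:model} sets out the model, and Section \ref{sec:ex} contains the whole existence proof. The next two sections are complements. Section \ref{sec:char} derives the Borch rule of \cite{Martin} from one scalar multiplier, under Assumption \ref{ass}, and Section \ref{sec:cara} specializes it to CARA utilities.

\section{The Risk-Sharing problem with wage bounds}
\label{sec:model}

The model is that of \cite{Martin}. Fix a probability space $(\Omega,\mathcal F,\Pb)$, a random variable $B\in L^2(\Omega)$ and constants $x_0\in\R$ and $K>0$. Relations between random variables are understood almost surely. An action $a\in\R$ yields the output $X^a$ and costs the Agent $\kappa(a)$, where
\[
X^a:=x_0+a+B,\qquad \kappa(a):=\frac{Ka^2}{2}.
\]
The utilities $U_P,U_A:\R\to\R$ are concave and strictly increasing. In particular they are continuous, lie below affine functions, and tend to $-\infty$ at $-\infty$.

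The floor $m\in\R$, the reservation wage $y\in\R$ and the cap $M\in\R\cup\{+\infty\}$ satisfy $m\le y\le M$. The choice $M=+\infty$ is one-sided limited liability. The set of wages is
\[
\mathcal W:=\{W\in L^2(\Omega):\ m\le W\le M\},
\]
and a contract $(W,a)\in\mathcal W\times\R$ gives the two parties the expected utilities
\[
J_P(W,a):=\E[U_P(X^a-W)],\qquad J_A(W,a):=\E[U_A(W-\kappa(a))].
\]
The affine upper bounds show that both are well defined in $[-\infty,+\infty)$, and $J_A$ is finite because $W\ge m$. Both are concave in $(W,a)$, since each integrand is an increasing concave function of a concave expression. The Principal's problem is
\begin{equation}
\label{eq:pb}
S:=\sup_{(W,a)\in\mathcal C}J_P(W,a),\qquad
\mathcal C:=\{(W,a)\in\mathcal W\times\R:\ J_A(W,a)\ge U_A(y)\}.
\end{equation}
The inequality defining $\mathcal C$ is the participation constraint. The set $\mathcal C$ is convex and contains $(y,0)$.

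\section{Existence of a maximizer}
\label{sec:ex}

Only one fact from functional analysis is needed, the Banach--Saks theorem \cite{BS}: \emph{every bounded sequence in a Hilbert space has a subsequence whose arithmetic means converge in norm.}

\subsection{A preliminary result on wages}

\begin{Lemma}
\label{lem:med}
For every $W\in\mathcal W$ there exists $V\in\mathcal W$ with $\E[V]=\E[W]$ and $\Var(V)\le\E[B^2]$ such that, for all $a\in\R$,
\[
J_A(V,a)\ge J_A(W,a)\quad\text{and}\quad J_P(V,a)\ge J_P(W,a).
\]
\end{Lemma}

\begin{proof}
For $t\in\R$ put $V_t:=\med(W,t,t+B)$. As $V_t$ lies between $t$ and $t+B$,
\begin{equation}
\label{eq:dom}
|V_t-t|\le|B|.
\end{equation}
The map $t\mapsto\E[V_t]$ is continuous because $|V_t-V_s|\le|t-s|$. Since $V_t$ lies between $W$ and $t$, one has $V_m\le W$, and $V_M\ge W$ if $M$ is finite. If $M=+\infty$, then $\E[V_t]\to+\infty$ as $t\to+\infty$ by \eqref{eq:dom}. In either case some real $t\in[m,M]$ satisfies $\E[V_t]=\E[W]$. Set $V:=V_t$. Then $m\le V\le M$, and $\Var(V)\le\E[(V-t)^2]\le\E[B^2]$.

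To compare utilities, let $U:\R\to\R$ be concave, and let $\xi,\eta$ be integrable with equal means. If $\eta$ lies between $\xi$ and a constant $c$, then
\begin{equation}
\label{eq:cut}
\E[U(\eta)]\ge\E[U(\xi)].
\end{equation}
Indeed, let $p$ be the slope of a supporting line to $U$ at $c$. The concave function $x\mapsto U(x)-px$ is maximal at $c$, so $U(\eta)-p\eta\ge U(\xi)-p\xi$. Taking expectations gives \eqref{eq:cut}. This applies to both parties:
\begin{itemize}
\item[-] $V$ lies between $W$ and $t$, so $V-\kappa(a)$ lies between $W-\kappa(a)$ and the constant $t-\kappa(a)$;
\item[-] $V$ lies between $W$ and $t+B$, so $X^a-V$ lies between $X^a-W$ and the constant $x_0+a-t$. \qedhere
\end{itemize}
\end{proof}

\subsection{The existence theorem}

\begin{Theorem}[Existence under one-sided or double-sided limited liability]
\label{theo:ex}
Let $U_P,U_A:\R\to\R$ be concave and strictly increasing, let $B\in L^2(\Omega)$, and let $m\le y\le M\le+\infty$ with $m$ and $y$ real. Then Problem \eqref{eq:pb} has a maximizer.
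\end{Theorem}

\begin{proof}
If $S=-\infty$, every element of $\mathcal C$ is a maximizer. Otherwise take a maximizing sequence $(W_n,a_n)$ in $\mathcal C$ along which $J_P$ is bounded below. By Jensen's inequality,
\[
U_A(y)\le U_A\big(\E[W_n]-\kappa(a_n)\big),\qquad
J_P(W_n,a_n)\le U_P\big(x_0+\E[B]+a_n-\E[W_n]\big).
\]
As $U_A$ is strictly increasing and $U_P$ tends to $-\infty$ at $-\infty$, there is a constant $R$ with
\[
y+\frac{Ka_n^2}{2}\le\E[W_n]\le a_n+R\qquad\text{for all }n.
\]
Hence $(a_n)$ and $(\E[W_n])$ are bounded. By Lemma \ref{lem:med} one may also assume that $\Var(W_n)\le\E[B^2]$, so that the sequence is bounded in $L^2(\Omega)\times\R$.

Since $\mathcal C$ is convex and $J_P$ is concave, the arithmetic means of a maximizing sequence again form a maximizing sequence. By the Banach--Saks theorem and a further extraction, one may therefore assume that $a_n\to a^*$ and that $W_n\to W^*$ in $L^2$ and almost surely. In particular $W^*\in\mathcal W$.

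Finally, suppose that $\xi_n\to\xi$ in $L^1$ and almost surely, and let $U:\R\to\R$ be concave, with an affine majorant $\ell$. Then $\E[\ell(\xi_n)]\to\E[\ell(\xi)]$, so Fatou's lemma for $\ell(\xi_n)-U(\xi_n)\ge0$ gives $\E[U(\xi)]\ge\limsup_n\E[U(\xi_n)]$. Applied to $W_n-\kappa(a_n)$ and to $X^{a_n}-W_n$, this yields
\[
J_A(W^*,a^*)\ge U_A(y)\quad\text{and}\quad J_P(W^*,a^*)\ge S.
\]
Thus $(W^*,a^*)$ is admissible and optimal.
\end{proof}

\begin{Remark}
The case $M<+\infty$ contains the first part of \cite[Theorem 3.3]{Martin}. The case $M=+\infty$ contains its second part, as well as \cite[Theorem 3.4]{Martin}. The standing assumption $J_P(y,0)>-\infty$ of that paper ensures in addition that $S$ is finite.
\end{Remark}

\begin{Remark}
Coercivity can fail in the setting of Theorem \ref{theo:ex}. Take $U_P(x)=x$, $M=+\infty$ and events $A_n$ of probability $1/n$. The contracts $(y+n\mathbf 1_{A_n},0)$ are admissible and unbounded in $L^2(\Omega)\times\R$, yet they all have the same value for the Principal.
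\end{Remark}

\section{Characterization of the optima}
\label{sec:char}

This section requires slightly more of the data.

\begin{Assumption}
\label{ass}
The utilities are differentiable, $J_P(y,0)>-\infty$, and $y<M$.
\end{Assumption}

The first two conditions are assumed throughout \cite{Martin}. The third removes a trivial case: if $y=M$, the inequalities $y+\kappa(a)\le\E[W]\le M$ leave $(M,0)$ as the only admissible contract.

\subsection{A scalar Lagrange multiplier}

Only the participation constraint is given a multiplier. The following textbook rule is used \cite[Section 8.3, Theorem 1]{Luen}. \emph{Let $f$ and $g$ be real-valued concave functions on a convex subset $D$ of a vector space, with $g>0$ at some point of $D$. If $x^*$ maximizes $f$ on $\{x\in D: g(x)\ge0\}$, there exists $\lambda\ge0$ such that $\lambda g(x^*)=0$ and $x^*$ maximizes $f+\lambda g$ on $D$.}

\subsection{The Borch rule}

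\begin{Theorem}[Characterization under limited liability]
\label{theo:char}
Under Assumption \ref{ass}, let $(W^*,a^*)$ be a maximizer for Problem \eqref{eq:pb}.
\begin{enumerate}
\item The participation constraint binds: $J_A(W^*,a^*)=U_A(y)$.
\item There exists $\lambda>0$ such that, almost surely, $W^*$ maximizes
\[
\varphi(w):=U_P(X^{a^*}-w)+\lambda U_A(w-\kappa(a^*))
\]
over real $w\in[m,M]$. Consequently the ratio
\[
\frac{U_P'(X^{a^*}-W^*)}{U_A'(W^*-\kappa(a^*))}
\]
equals $\lambda$ on $\{m<W^*<M\}$, is at least $\lambda$ on $\{W^*=m\}$, and is at most $\lambda$ on $\{W^*=M\}$.
\item If $M=+\infty$, then $a^*\ge1/K$.
\end{enumerate}
\end{Theorem}

\begin{proof}
1. The set $D:=\{(W,a)\in\mathcal W\times\R: J_P(W,a)>-\infty\}$ is convex and contains $(W^*,a^*)$. For $0<\varepsilon<\min(M-y,2/K)$,
\[
J_P(y+\varepsilon,\varepsilon)=J_P(y,0)>-\infty\quad\text{and}\quad J_A(y+\varepsilon,\varepsilon)>U_A(y).
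\]
The multiplier rule thus applies to $f=J_P$ and $g=J_A-U_A(y)$, and $(W^*,a^*)$ maximizes $J_P+\lambda J_A$ on $D$. Since $J_P(W^*,a^*+1)>J_P(W^*,a^*)$, the multiplier cannot vanish. Hence $\lambda>0$ and the constraint binds.

2. For a rational $q\in[m,M]$, let $W$ equal $q$ on the event $\{\varphi(q)>\varphi(W^*)\}$ and $W^*$ elsewhere. Then $W\in\mathcal W$. If this event had positive probability, one would get
\[
(J_P+\lambda J_A)(W,a^*)=\E[\varphi(W)]>\E[\varphi(W^*)]=(J_P+\lambda J_A)(W^*,a^*).
\]
This would place $(W,a^*)$ in $D$ and contradict maximality. So, almost surely, $\varphi(q)\le\varphi(W^*)$ for all such $q$. As $m<M$, continuity extends the inequality to the whole interval. It follows that $\varphi'(W^*)\ge0$ on $\{W^*>m\}$ and $\varphi'(W^*)\le0$ on $\{W^*<M\}$. Since $U_A'>0$, this is the assertion about the ratio.

3. Suppose that $h:=1/K-a^*>0$. The contract $(W^*+h,a^*+h)$ leaves the Principal's wealth unchanged and belongs to $D$. It raises the Agent's net income by $h-\kappa(a^*+h)+\kappa(a^*)=Kh^2/2>0$. It therefore has a strictly larger value of $J_P+\lambda J_A$, which is impossible.
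\end{proof}

\begin{Remark}
To recover the notation of \cite[Theorems 4.1 and 4.2]{Martin}, let $Y^*$ and $Z^*$ be the positive and negative parts of $\varphi'(W^*)$. Then $Z^*$ vanishes outside $\{W^*=m\}$, $Y^*$ vanishes outside $\{W^*=M\}$, and the ratio of marginal utilities equals $\lambda$ on $\{Z^*=Y^*\}$. As $U_A'(W^*-\kappa(a^*))$ is bounded, both variables are square-integrable whenever $U_P'(X^{a^*}-W^*)$ is. The proof above does not need this integrability.
\end{Remark}

\section{The CARA utility case}
\label{sec:cara}

For exponential utilities, the two theorems give back the wage formula of \cite[Section 5]{Martin}. Gaussian noise is included.

\begin{Proposition}
Let $U_P(x)=-e^{-\gamma_Px}$ and $U_A(x)=-e^{-\gamma_Ax}$ with $\gamma_P,\gamma_A>0$. Suppose that $B\in L^2(\Omega)$, $\E[e^{-\gamma_PB}]<+\infty$ and $y<M$. Then Problem \eqref{eq:pb} has a maximizer, and for every maximizer $(W^*,a^*)$ there exists $\lambda>0$ such that
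\[
W^*=\min\big(M,\max(m,\widetilde W)\big),\qquad
\widetilde W:=\frac{\gamma_PX^{a^*}+\gamma_A\kappa(a^*)+\ln(\lambda\gamma_A/\gamma_P)}{\gamma_P+\gamma_A}.
\]
\end{Proposition}

\begin{proof}
Theorem \ref{theo:ex} gives existence, and Assumption \ref{ass} holds. The function $\varphi$ of Theorem \ref{theo:char} is strictly concave and satisfies $\varphi'(\widetilde W)=0$. Its maximizer on $[m,M]$ is therefore the point of that interval nearest to $\widetilde W$.
\end{proof}

\section{Conclusion}

In this model, a maximizing sequence never needs wages whose variance exceeds $\E[B^2]$, because a single median removes the excess at no cost to either party. This observation replaces the coercivity estimate and the perturbation argument of \cite{Martin} without appeal to comonotone improvement. It treats one-sided and double-sided limited liability together, for all concave, strictly increasing utilities on $\R$ and all square-integrable noise.

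\begin{thebibliography}{99}

\bibitem{BS} S. Banach and S. Saks. Sur la convergence forte dans les champs $L^p$. \emph{Studia Mathematica} 2 (1930), 51--57.

\bibitem{BL} C. Blier-Wong and J.-G. Lauzier. Comonotonic improvement under feasibility constraints. arXiv:2604.24546, 2026.

\bibitem{Borch} K. Borch. Equilibrium in a reinsurance market. \emph{Econometrica} 30 (1962), 424--444.

\bibitem{CDG} G. Carlier, R.-A. Dana and A. Galichon. Pareto efficiency for the concave order and multivariate comonotonicity. \emph{Journal of Economic Theory} 147 (2012), 207--229.

\bibitem{CZ} G. Carlier and K. S. Zhang. Existence of solutions to principal-agent problems with adverse selection under minimal assumptions. arXiv:1902.06552, 2019.

\bibitem{DDGR} M. Denuit, J. Dhaene, M. Ghossoub and C. Y. Robert. Comonotonicity and Pareto optimality, with application to collaborative insurance. \emph{Insurance: Mathematics and Economics} 120 (2025), 1--16.

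\bibitem{FS} D. Filipovi\'c and G. Svindland. Optimal capital and risk allocations for law- and cash-invariant convex functions. \emph{Finance and Stochastics} 12 (2008), 423--439.

\bibitem{Holm} B. Holmstr\"om. Moral hazard and observability. \emph{Bell Journal of Economics} 10 (1979), 74--91.

\bibitem{JKS} I. Jewitt, O. Kadan and J. M. Swinkels. Moral hazard with bounded payments. \emph{Journal of Economic Theory} 143 (2008), 59--82.

\bibitem{JST} E. Jouini, W. Schachermayer and N. Touzi. Optimal risk sharing for law invariant monetary utility functions. \emph{Mathematical Finance} 18 (2008), 269--292.

\bibitem{LM} M. Landsberger and I. Meilijson. Co-monotone allocations, Bickel--Lehmann dispersion and the Arrow--Pratt measure of risk aversion. \emph{Annals of Operations Research} 52 (1994), 97--106.

\bibitem{LR} M. Ludkovski and L. R\"uschendorf. On comonotonicity of Pareto optimal risk sharing. \emph{Statistics and Probability Letters} 78 (2008), 1181--1188.

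\bibitem{Luen} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{Martin} J. Martin. The Risk-Sharing problem under limited liability constraints in a single-period model. arXiv:2005.05147, 2020. Theorem numbers refer to this version.

\bibitem{MR} J. Martin and A. R\'eveillac. Analysis of the Risk-Sharing Principal-Agent problem through the Reverse-H\"older inequality. arXiv:1809.07040, 2018.

\bibitem{Ohlin} J. Ohlin. On a class of measures of dispersion with application to optimal reinsurance. \emph{ASTIN Bulletin} 5 (1969), 249--266.

\end{thebibliography}

\end{document}
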